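\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\aeff}{\overline{\mathrm{eff}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Stein's Method of Moments with Fixed Test Functions:\\ Efficiency Bounds for the Cauchy and Student Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's method of moments gives explicit estimators, which reach asymptotic efficiency when the test functions are chosen from the data. We determine how much efficiency survives when $k$ test functions are fixed in advance and optimally weighted, for i.i.d.\ samples from the Cauchy and Student location--scale families with their usual Stein operators. For the Cauchy family, the integral of the efficiency over the parameter half-plane, with respect to hyperbolic area, is at most $2\pi k$ for every choice of test functions. On any compact convex parameter set, an extremal problem for Blaschke products gives the minimax loss of efficiency up to a factor $2+o(1)$ as $k\to\infty$. On hyperbolic balls we find its exact asymptotics. For the Student family with known degrees of freedom $\nu$, we find the order of the number of test functions needed for a given efficiency in $(0,1)$ at all locations in $[-N,N]$ and all scales in $[1,N]$. It is $N$ for $\nu\le3$, $N^{4-\nu}$ for $3<\nu<4$ and $(\log N)^2$ for $\nu=4$, and it is bounded for $\nu>4$.
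\end{abstract}

\section{Introduction}

In a regular parametric model, maximum likelihood sets the standard for asymptotic variance, but the estimate must usually be found numerically. Moment estimators are often explicit, at the price of a larger variance. The classical way to reduce this price is to use more moment conditions than parameters and to weight them optimally \cite{kagan,hansen}. With a sufficiently rich family of conditions, the efficiency at a given parameter value can be brought arbitrarily close to one \cite{fm81,carrasco}.

Stein's method of moments (SMOM), developed by Ebner, Fischer, Gaunt, Picker and Swan \cite{smom}, generates moment conditions by applying a Stein operator to test functions. It comes in two versions. In the first, the test functions are fixed, and the estimator is an explicit function of a few sample means. In the second, a first-step estimate is inserted into parameter-dependent \emph{optimal functions}, and new sample means are computed. This two-step estimator is asymptotically efficient \cite[Theorem 3.10]{smom}, and the Cauchy distribution is one of its main applications. For the gamma and truncated normal distributions, on the other hand, fixed test functions are reported in \cite{smom} to be nearly efficient already.

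The choice of test functions has since been studied further. Kume and Walker \cite{kume} combine several choices by the generalised method of moments. Nagai and Yano \cite{ny1,ny2} improve on score matching by adding test functions, and they characterise when score matching and related estimators are efficient. Koehler, Heckett and Risteski \cite{khr} show that score matching can be very inefficient. For the Cauchy location problem, Labouriau \cite{labouriau} notes that finitely many sinusoidal moment conditions approach the Fisher information without attaining it. These results concern particular estimators or a single parameter value. They do not say how well the \emph{best} $k$ fixed test functions can perform over a set of parameters.

We answer this question for the Stein operators that \cite{smom} uses for the Cauchy and Student distributions, with unknown location and scale and i.i.d.\ observations. For the Cauchy family, $k$ test functions supply a total efficiency of at most $2\pi k$, to be spread over a parameter space of infinite hyperbolic area (Theorem \ref{thm_total}). Thus no finite set of fixed test functions can replace the data-dependent ones, even if only a small positive efficiency is required. On compact convex sets, the optimal functions of \cite{smom}, frozen at suitable points, are minimax up to a factor $2+o(1)$ in the loss as $k\to\infty$ (Theorem \ref{thm_minimax}). On balls we give explicit test functions that are minimax up to a factor $1+o(1)$ (Theorem \ref{thm_ball}). For the Student family with known degrees of freedom $\nu$, the obstruction starts to weaken at $\nu=3$ and disappears exactly when $\nu>4$ (Theorem \ref{thm_student}).

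The Cauchy results rest on one observation: the orthogonal complement of the Stein estimating functions does not depend on the parameter. We combine it with several known ideas. The complex parametrisation is that of McCullagh \cite{mccullagh}. Theorem \ref{thm_total} uses the curvature of a holomorphic family of subspaces, as in \cite{cowen}. The use of Borsuk's theorem with Blaschke products is due to Fisher and Micchelli \cite{fisher}. Theorem \ref{thm_frozen} uses the comparison method of Ahlfors and Nehari \cite{ahlfors,nehari}; related questions about critical sets are treated by Kraus \cite{kraus}. All proofs are in the appendix.

\emph{Notation.} The parameter is $\theta=(\mu,\sigma)\in\Theta=\R\times(0,\infty)$, which we identify with $z=\mu+i\sigma$. Lengths and balls in $\Theta$ refer to the hyperbolic metric $|dz|/\sigma$, and $|K|=\int_K\sigma^{-2}\,d\mu\,d\sigma$ is the area of $K$. For the Cauchy family this metric is a constant multiple of the Fisher--Rao metric. We write $a\asymp b$ if $a/b$ lies between two positive constants.

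\section{Elements of Stein's Method of Moments}\label{sec_elements}

Fix $\nu>0$ and put $\tau_\theta(x)=\sigma^2+(x-\mu)^2$. Let $\mathbb P_\theta$ have density $p_\theta=c_\nu\sigma^\nu\tau_\theta^{-(\nu+1)/2}$ on $\R$. This is the Student location--scale family, and $\nu=1$ gives the Cauchy family. The Stein operator is \cite{schoutens,smom}
\begin{equation}\label{operator}
\A_\theta f(x)=\frac{(\tau_\theta p_\theta f)'(x)}{p_\theta(x)}=\tau_\theta(x)f'(x)-(\nu-1)(x-\mu)f(x).
\end{equation}
All test functions are real and \emph{admissible} in the following sense.

\begin{Assumption}\label{ass}
The function $f$ is locally absolutely continuous and does not depend on $\theta$. For every $\theta$, we have $\A_\theta f\in L^2(\mathbb P_\theta)$ and $\tau_\theta p_\theta f\to0$ at $\pm\infty$.
\end{Assumption}

For $\nu=1$, the Stein class of \cite{smom} asks only that $f(-\infty)=f(\infty)$. This gives nothing more, since constants then lie in the kernel of $\A_\theta$.

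Let $V$ be a space of admissible functions with basis $f=(f_1,\dots,f_k)^\top$. Given an i.i.d.\ sample, the empirical Stein identities are $n^{-1}\sum_{i=1}^n\A_\theta f(X_i)=0$. Put
\[
\Psi=\E_\theta\big[\A_\theta f(X)\A_\theta f(X)^\top\big],\qquad G=\E_\theta\Big[\frac{\partial}{\partial\theta}\A_\theta f(X)\Big].
\]
The matrix $\Psi$ is invertible because $\A_\theta$ is injective on admissible functions. Suppose that $G$ has rank two, and consider estimators that solve two linear combinations of the $k$ identities, with coefficients that converge in probability. Their smallest asymptotic covariance is $(G^\top\Psi^{-1}G)^{-1}$, and the optimally weighted estimator attains it \cite{hansen}. For $k=2$ this is the covariance in \cite[Theorem 3.4]{smom}. Since \eqref{operator} is affine in $(\mu,\mu^2+\sigma^2)$, the optimally weighted estimator is given by weighted least squares. It is therefore an explicit function of finitely many fixed sample means.

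Let $I(\theta)$ be the Fisher information matrix. Whatever the rank of $G$, we define $\eff_V(\theta)$ as the smaller eigenvalue of $I(\theta)^{-1}G^\top\Psi^{-1}G$, and $\aeff_V(\theta)$ as the mean of its two eigenvalues. Thus $\eff_V(\theta)\ge\eta>0$ means that the asymptotic covariance is at most $\eta^{-1}I(\theta)^{-1}$.

Differentiating $\E_\theta[\A_\theta f(X)]=0$ gives
\begin{equation}\label{G}
G=-\E_\theta\Big[\A_\theta f(X)\Big(\frac{\partial}{\partial\theta}\log p_\theta(X)\Big)^\top\Big].
\end{equation}
This step is justified because $\A_\theta f$ is a polynomial in $\theta$ with square-integrable coefficients, and the scores are bounded, locally uniformly in $\theta$. Let $S_\theta\subset L^2(\mathbb P_\theta)$ be the span of the two scores, and let $P$ be the orthogonal projection onto $\A_\theta V$. By \eqref{G},
\begin{equation}\label{proj}
\eff_V(\theta)=\min_{s\in S_\theta,\ \|s\|=1}\|Ps\|^2,\qquad \aeff_V(\theta)=\tfrac12\big(\|Ps_1\|^2+\|Ps_2\|^2\big),
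\end{equation}
where $s_1,s_2$ is any orthonormal basis of $S_\theta$. Our main object is the \emph{minimax loss} on a set $K\subset\Theta$,
\[
\delta_k(K)=\inf_{\dim V\le k}\ \sup_{\theta\in K}\big(1-\eff_V(\theta)\big).
\]

\section{Efficiency of Fixed Test Functions}

Throughout this section $\nu=1$, so that $p_\theta=\sigma/(\pi\tau_\theta)$ and $\A_\theta f=\tau_\theta f'$.

\subsection{Total efficiency}

\begin{Theorem}\label{thm_total}
Let $\nu=1$. Every $k$-dimensional space $V$ of admissible test functions satisfies
\[
\int_\Theta\aeff_V(\theta)\,\frac{d\mu\,d\sigma}{\sigma^2}\le2\pi k.
\]
In particular, $\delta_k(K)\ge1-2\pi k/|K|$ for every Borel set $K$ of positive area, and $\delta_k(\Theta)=1$ for all $k$.
\end{Theorem}

Example \ref{ex_one} below shows that the bound has the right order in $k$.

\begin{Example}
The Cauchy parameters used in the simulations of \cite[Section 4.2]{smom} span the rectangle $[-5,10]\times[0.1,3]$, which has area $145$. A Stein estimator with two fixed test functions therefore has efficiency below $9\%$ somewhere in this rectangle. An efficiency of $90\%$ throughout requires at least $21$ test functions.
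\end{Example}

\subsection{Optimal fixed functions}

The optimal functions of \cite{smom} at the point $z$ span the real and imaginary parts of $1/(x-z)$. We freeze them at finitely many points. For a finite multiset $Z\subset\Theta$, let $V_Z$ be spanned by the real and imaginary parts of
\[
(x-z)^{-j},\qquad z\in Z,\quad 1\le j\le\text{multiplicity of }z.
\]
If $Z$ has $m$ points, counted with multiplicity, then $\dim V_Z=2m$.

A \emph{Blaschke product} of degree $d$ is a function $B(z)=c\prod_{j=1}^d(z-a_j)/(z-\bar a_j)$ with $|c|=1$ and $a_j\in\Theta$. For $d\ge1$ it has $d-1$ critical points in $\Theta$, counted with multiplicity, and its hyperbolic derivative is
\[
B^\#(z)=\frac{2\sigma|B'(z)|}{1-|B(z)|^2}\in[0,1].
\]
Every finite multiset is the critical set of some Blaschke product \cite{heins}. The next result therefore describes the loss of every space $V_Z$, at every parameter value, up to a factor of two.

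\begin{Theorem}\label{thm_frozen}
Let $\nu=1$, and let $Z$ be the multiset of critical points in $\Theta$ of a non-constant Blaschke product $B$. Then, for all $\theta\in\Theta$,
\[
B^\#(\theta)^2\le1-\eff_{V_Z}(\theta)\le2B^\#(\theta)^2.
\]
\end{Theorem}

\begin{Example}[Freezing at one point]\label{ex_one}
Let $Z$ consist of the point $z_0$ with multiplicity $m$. Put $d=m+1$ and $\rho=|z-z_0|/|z-\bar z_0|$. Then
\begin{equation}\label{exact}
1-\eff_{V_Z}(\theta)=\rho^{2d}+\frac{d^2\rho^{2d-2}(1-\rho^2)^2}{1-\rho^{2d}},
\end{equation}
and
\begin{equation}\label{exactint}
\int_\Theta\eff_{V_Z}(\theta)\,\frac{d\mu\,d\sigma}{\sigma^2}=4\pi d\Big(1+\log d-\sum_{j=1}^d\frac1j\Big).
\end{equation}
For $m=1$, this is the two-step estimator of \cite{smom} with the first step replaced by a fixed guess $z_0$. Its efficiency is $(1-\rho^2)^3/(1+\rho^2)$. Letting $m\to\infty$ in \eqref{exactint} shows that the constant $2\pi$ in Theorem \ref{thm_total} cannot be lowered below $2\pi(1-\gamma)$, where $\gamma=0.577\ldots$ is Euler's constant.
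\end{Example}

We now show that no other test functions do much better than the frozen ones. For a compact set $K\subset\Theta$, put
\[
\Lambda_m(K)=\inf\Big\{\max_K B^\#:\ B\text{ is a Blaschke product with }1\le\deg B\le m+1\Big\}.
\]

\begin{Theorem}\label{thm_minimax}
Let $\nu=1$ and let $K\subset\Theta$ be compact. Suppose that some $z_0\in K$ can be joined to every point of $K$ by a path in $K$ of length at most $D$. Then, for $m\ge0$ and $k\in\{2m,2m+1\}$,
\[
\frac{\Lambda_m(K)^2}{1+D^2\Lambda_m(K)^2/4}\le\delta_k(K)\le2\Lambda_m(K)^2.
\]
The upper bound still holds if only the spaces $V_Z$ are allowed in the definition of $\delta_k(K)$.
\end{Theorem}

Every compact convex set satisfies the path condition. Taking powers of one Blaschke factor shows that $\Lambda_m(K)\to0$, so the ratio of the two bounds tends to $2$ as $k\to\infty$.

\section{Applications}

\subsection{Cauchy distribution on a ball}

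On a ball the factor of two can be removed, and the test functions of Example \ref{ex_one} are asymptotically minimax.

\begin{Theorem}\label{thm_ball}
Let $\nu=1$, let $K$ be a closed ball of radius $R>0$, and put $r=\tanh(R/2)$. Let $k\in\{2m,2m+1\}$ and $t=m\log(1/r)$.
\begin{itemize}
\item[(i)] We always have $\delta_k(K)\ge r^{2m}/14$.
\item[(ii)] If $t\ge11$, then
\[
1-\frac2{t^2}\le\frac{\delta_k(K)}{(m+1)^2(1-r^2)^2r^{2m}}\le1+\frac1{t^2}.
\]
The space of Example \ref{ex_one}, with $z_0$ the centre of $K$, satisfies the upper bound.
\item[(iii)] For $R\ge1$ and $0<\varepsilon\le1/2$, the least $k$ with $\delta_k(K)\le\varepsilon$ satisfies $k\asymp e^R\log(1/\varepsilon)$, with absolute constants.
\end{itemize}
\end{Theorem}

\subsection{Student's $t$-distribution}

We now let $\nu>0$ be arbitrary but known. For $N\ge2$, let $\Theta_N=[-N,N]\times[1,N]$, which has area $2(N-1)$. Let $k_\nu(\eta,N)$ be the least dimension of a space $V$ of admissible test functions with $\eff_V\ge\eta$ on $\Theta_N$.

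\begin{Theorem}\label{thm_student}
Fix $\nu>0$ and $\eta\in(0,1)$. For $N\ge2$, with constants depending only on $\nu$ and $\eta$,
\[
k_\nu(\eta,N)\asymp
\begin{cases}
N, & 0<\nu\le3,\\
N^{4-\nu}, & 3<\nu<4,\\
(\log N)^2, & \nu=4,\\
1, & \nu>4.
\end{cases}
\]
Moreover, a finite-dimensional $V$ with $\eff_V\ge\eta$ on all of $\Theta$ exists if and only if $\nu>4$.
\end{Theorem}

Both thresholds come from the weight that the variance of $\A_\theta f$ puts on $f'(x)^2$, which behaves like $|x-\mu|^{3-\nu}$ in the tails. For $\nu>3$ this weight decays, so one test function can serve several distant parameter values. For $\nu>4$ it is integrable, and one test function can serve infinitely many.

\section{Discussion}

For the operator \eqref{operator} with $\nu\le4$, the efficiency theorem of \cite{smom} has no counterpart for finitely many fixed test functions, not even up to a constant factor. For $\nu>4$ it has one up to any prescribed loss. Our lower bounds concern asymptotic variances and this particular operator. They do not apply to other estimating equations, such as those based on the empirical characteristic function.

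Two questions remain for the Cauchy family. The best constant in Theorem \ref{thm_total} lies between $2\pi(1-\gamma)$ and $2\pi$, and we have not determined it. We also do not know whether $\delta_{2m}(K)\asymp\Lambda_m(K)^2$ holds with absolute constants for all compact $K$.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm_total}}

Let $g=(f_1',\dots,f_k')^\top$. By Assumption \ref{ass}, its components are linearly independent, $\int(1+x^2)\|g\|^2\,dx<\infty$ and $\int g\,dx=0$. For $z\in\C$, define $L_z:\C^k\to L^2(\R,dx)$ by $L_za=(x-z)a^\top g$. The matrix
\[
Q(z)=L_z^*L_z=|z|^2Q_0-2\mu Q_1+Q_2,\qquad Q_j=\int x^jgg^\top dx,
\]
is positive definite for every $z\in\C$. Let $\Pi_z=L_zQ^{-1}L_z^*$ be the projection onto the range of $L_z$. Choose complex linear combinations $h_1,\dots,h_k$ of the components of $g$ such that the functions $(x-z)h_j$ are orthonormal.

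The map $L_z$ is holomorphic in $z$, with derivative $L'a=-a^\top g$. Differentiating $\log\det Q$ in $\bar z$ and then in $z$ gives
\[
\tfrac14\Delta\log\det Q=\tr\big(Q^{-1}L'^*(\mathrm{Id}-\Pi_z)L'\big)=\sum_{j=1}^k\|(\mathrm{Id}-\Pi_z)h_j\|^2,
\]
where $\Delta$ is the Euclidean Laplacian. For $\sigma>0$, the function $u=\sqrt{\sigma/\pi}\,(x-\bar z)^{-1}$ has norm one. It is orthogonal to the range of $L_z$, because $\int g\,dx=0$. Keeping only the component along $u$, we obtain
\begin{equation}\label{curv}
\Delta\log\det Q\ge\frac{4\sigma}{\pi}\sum_{j=1}^k\Big|\int\frac{h_j(x)}{x-z}\,dx\Big|^2.
\end{equation}

Next, let $s(x)=(x-\bar z)/(x-z)=1+2i\sigma/(x-z)$. Its real and imaginary parts span $S_\theta$. They are orthogonal and have variance $1/2$, since $s(X)$ is uniform on the unit circle under $\mathbb P_\theta$. The functions $\sqrt{\pi/\sigma}\,\tau_\theta h_j$ form an orthonormal basis of the complexification of $\A_\theta V$. Hence \eqref{proj} and $\int h_j\,dx=0$ give
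\[
\aeff_V(\theta)=\frac\pi\sigma\sum_{j=1}^k\big|\E_\theta[\tau_\theta h_js]\big|^2=\frac{4\sigma^3}{\pi}\sum_{j=1}^k\Big|\int\frac{h_j(x)}{x-z}\,dx\Big|^2.
\]
Together with \eqref{curv}, this shows that $\sigma^{-2}\aeff_V\le\Delta\log\det Q$ on $\Theta$.

We integrate this inequality over large half-discs and apply Green's formula. The normal derivative of $\log\det Q$ vanishes on the real axis, because $Q$ is even in $\sigma$. The radial derivative is $2k/|z|+O(|z|^{-2})$, because $Q_0$ is positive definite. The boundary integral therefore tends to $2\pi k$. The remaining claims follow from $\eff_V\le\aeff_V$. \qed

\subsection{A dual formula for the loss}

Let $\nu=1$. Fix $z_0\in\Theta$ and let $T(z)=(z-z_0)/(z-\bar z_0)$. This map sends $\Theta$ onto the unit disc, where the metric becomes $2|dw|/(1-|w|^2)$. We write $w=T(z)$ and $\zeta=T(x)$. Under $\mathbb P_\theta$, the variable $\zeta$ has the Poisson density $(1-|w|^2)/|\zeta-w|^2$ on the circle. The variable $\varphi_w(\zeta)=(\zeta-w)/(1-\bar w\zeta)$ is uniform, and its real and imaginary parts span $S_\theta$. We regard Blaschke products as functions of $w$, so that $B^\#=(1-|w|^2)|B'|/(1-|B|^2)$.

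Let $\mathcal H$ be the set of non-constant functions that are holomorphic near the closed disc. For $Y\in\mathcal H$, put
\[
v_Y(w)=\E_\theta|Y(\zeta)|^2-|Y(w)|^2,\qquad \mathcal R_Y(w)=\frac{(1-|w|^2)^2|Y'(w)|^2}{v_Y(w)}.
\]

\begin{Lemma}\label{lem_dual}
(a) If $Y\in\mathcal H$ and $\int\re Y(T(x))f'(x)\,dx=0$ for all $f\in V$, then $1-\eff_V(\theta)\ge\mathcal R_Y(w)$ for all $\theta$.

(b) The loss $1-\eff_{V_Z}(\theta)$ is the supremum of $\mathcal R_Y(w)$ over all $Y\in\mathcal H$ whose derivative vanishes on $T(Z)$, with at least the given multiplicities.
\end{Lemma}

\begin{proof}
The set $L^2(\mathbb P_\theta)$ does not depend on $\theta$, and $\E_\theta[y\,\A_\theta f]=(\sigma/\pi)\int yf'\,dx$. So, for every $\theta$, the orthogonal complement of $\A_\theta V$ is
\[
\mathcal N=\Big\{y:\int yf'\,dx=0\text{ for all }f\in V\Big\}.
\]
It contains the constants. Let $P_S$ be the projection onto $S_\theta$. By \eqref{proj},
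\begin{equation}\label{dual}
1-\eff_V(\theta)=\|(\mathrm{Id}-P)P_S\|^2=\sup_{y\in\mathcal N\text{ non-constant}}\frac{\|P_Sy\|^2}{\mathrm{Var}_\theta(y)}.
\end{equation}
For $Y\in\mathcal H$, expand $Y=\sum_{j\ge0}c_j\varphi_w^j$, where $c_1=(1-|w|^2)Y'(w)$. The function $y=\re Y(\zeta)$ satisfies $\|P_Sy\|^2=|c_1|^2/2$ and $\mathrm{Var}_\theta(y)=\sum_{j\ge1}|c_j|^2/2=v_Y(w)/2$. This proves (a).

Differentiating the Poisson formula $\re Y(T(z))=\pi^{-1}\int y(x)\,\mathrm{Im}\,(x-z)^{-1}dx$ gives
\[
(Y\circ T)^{(j)}(z)=\frac{j!}{\pi i}\int\frac{y(x)}{(x-z)^{j+1}}\,dx,\qquad j\ge1.
\]
For $V=V_Z$, it follows that $y\in\mathcal N$ if and only if $Y'$ vanishes on $T(Z)$ with the given multiplicities. If the loss is zero, then (b) follows from (a). Otherwise the supremum in \eqref{dual} is attained at $y=s-Ps$ for some $s\in S_\theta$. This is a bounded rational function of $x$, hence a real-analytic function of $\zeta$. It is therefore the real part of some $Y\in\mathcal H$, which proves (b).
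\end{proof}

\subsection{Proof of Theorem \ref{thm_frozen}}

For the lower bound, apply Lemma \ref{lem_dual}(b) to $Y=\varphi_{B(w)}\circ B$. This function has the same critical points as $B$, has modulus one on the circle and vanishes at $w$. Hence $v_Y(w)=1$ and $\mathcal R_Y(w)=B^\#(w)^2$.

For the upper bound, let $Y$ be any function allowed in Lemma \ref{lem_dual}(b). The derivative of a non-constant Blaschke product has no zeros on the circle, so $Y'/B'$ is holomorphic near the closed disc. For $c>0$, define
\[
H=\Big|\frac{Y'}{B'}\Big|^2\frac{(1-|B|^2)^2}{v_Y+c},\qquad\lambda=\frac{|B'|}{1-|B|^2}.
\]
The function $H$ is continuous on the closed disc and vanishes on the circle. We have $\Delta\log(1-|B|^2)=-4\lambda^2$. Also $\Delta v_Y=-4|Y'|^2$, since $\E_\theta|Y(\zeta)|^2$ is harmonic in $w$. Therefore, wherever $H>0$,
\[
\Delta\log H=-8\lambda^2+\frac{4|Y'|^2}{v_Y+c}+\frac{|\nabla v_Y|^2}{(v_Y+c)^2}\ge4\lambda^2(H-2).
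\]
Thus $\log H$ is subharmonic on the open set $\{H>2\}$ and equals $\log2$ on its boundary. By the maximum principle, this set is empty. Letting $c\to0$ gives $\mathcal R_Y\le2(B^\#)^2$, and Lemma \ref{lem_dual}(b) completes the proof. \qed

\subsection{Details for Example \ref{ex_one}}

Here $\rho=|w|$. Up to additive constants, the functions in Lemma \ref{lem_dual}(b) are $Y=\zeta^dh$, with $h\ne0$ holomorphic near the closed disc. Write $\zeta^d=\sum\beta_j\varphi_w^j$ and $h=\sum h_j\varphi_w^j$. Then $|\beta_0|=\rho^d$, $|\beta_1|=d\rho^{d-1}(1-\rho^2)$ and
\[
\mathcal R_Y(w)=\frac{|\beta_1h_0+\beta_0h_1|^2}{(1-|\beta_0|^2)|h_0|^2+\sum_{j\ge1}|h_j|^2}.
\]
By the Cauchy--Schwarz inequality, the maximum is $|\beta_1|^2/(1-|\beta_0|^2)+|\beta_0|^2$. This is \eqref{exact}.

With $u=\rho^2$, the integral of the efficiency over $\{\rho^2\le U\}$ is $4\pi$ times
\[
\int_0^U\Big(\frac{1-u^d}{(1-u)^2}-\frac{d^2u^{d-1}}{1-u^d}\Big)du=d\log\frac{1-U^d}{1-U}-\sum_{j=1}^{d-1}\int_0^U\frac{1-u^j}{1-u}\,du.
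\]
As $U\to1$, the first term tends to $d\log d$ and the sum tends to $d\sum_{j\le d}j^{-1}-d$. This gives \eqref{exactint}.

\subsection{Proof of Theorem \ref{thm_minimax}}

The following lemma adapts the argument of \cite{fisher}.

\begin{Lemma}\label{lem_borsuk}
Let $\nu=1$, $\dim V\le2m+1$ and $J\ge1$. There is a Blaschke product $Y$ of degree at most $m+J$, vanishing to order at least $J$ at $w=0$, such that for all $\theta$,
\[
1-\eff_V(\theta)\ge\frac{(1-|w|^2)^2|Y'(w)|^2}{1-|Y(w)|^2}=\big(1-|Y(w)|^2\big)Y^\#(w)^2.
\]
\end{Lemma}

\begin{proof}
Let $c\in\C^{m+1}\setminus\{0\}$, and consider the bounded holomorphic functions on the disc whose first $m+1$ Taylor coefficients are $c$. The Carath\'eodory--Fej\'er theorem \cite{cf} states that exactly one of them has minimal supremum norm $M(c)$, and that it equals $M(c)B_c$ for a Blaschke product $B_c$ of degree at most $m$.

The function $M$ is a norm on $\C^{m+1}$, so it is continuous. Uniqueness gives $B_{-c}=-B_c$. Uniqueness and Montel's theorem also show that $c\mapsto B_c$ is continuous for locally uniform convergence. Since the $B_c$ are uniformly bounded, the map is continuous for weak convergence in $L^2$ of the circle. Thus
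\[
c\mapsto\Big(\int\re\big(\zeta^JB_c(\zeta)\big)f_j'(x)\,dx\Big)_{j\le\dim V}
\]
is a continuous odd map from the sphere $S^{2m+1}\subset\C^{m+1}$ to $\R^{\dim V}$. By Borsuk's theorem it has a zero $c$. Apply Lemma \ref{lem_dual}(a) to $Y=w^JB_c$, for which $v_Y=1-|Y|^2$.
\end{proof}

The upper bound in Theorem \ref{thm_minimax} follows from Theorem \ref{thm_frozen}, because $\deg B\le m+1$ implies $\dim V_Z\le2m$.

For the lower bound, let $\dim V\le2m+1$ and $\delta=\sup_K(1-\eff_V)$. Centre $T$ at the point $z_0$ of the theorem, and take $Y$ from Lemma \ref{lem_borsuk} with $J=1$. Then $Y(0)=0$ and $(1-|w|^2)|Y'|\le\sqrt\delta$ on $T(K)$. Integrating along paths gives $|Y|\le D\sqrt\delta/2$ on $T(K)$. A second use of the lemma gives $(1-\delta D^2/4)(Y^\#)^2\le\delta$ on $T(K)$. Hence $(1-\delta D^2/4)\Lambda_m(K)^2\le\delta$, which rearranges to the claim. \qed

\subsection{Proof of Theorem \ref{thm_ball}}

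Centre $T$ at the centre of $K$, so that $T(K)=\{|w|\le r\}$. Put $a=\log(1/r)$, so that $t=am$. Let $\dim V\le2m+1$ and $\delta=\sup_K(1-\eff_V)$. Take $Y=\sum_{j\ge J}b_jw^j$ from Lemma \ref{lem_borsuk}, and put $q=m+J$. Parseval's identity and the argument principle give
\[
\sum_j|b_j|^2=1,\qquad\sum_jj|b_j|^2=\deg Y\le q.
\]
Averaging the bound of the lemma over $|w|=r$, we obtain
\begin{equation}\label{avg}
\delta\ge(1-r^2)^2r^{-2}\sum_{j\ge J}|b_j|^2\phi(j),\qquad\phi(j)=j^2e^{-2aj}.
\end{equation}

\emph{Part (i).} By \eqref{avg} and Jensen's inequality, $\delta\ge\big(J(1-r^2)r^{J-1}\big)^2r^{2m}$. Choose $J=\lceil r/(1-r)\rceil$. Then $(J-1)/J<r\le J/(J+1)$, which gives $r^{J-1}\ge1/e$ and $J(1-r^2)\ge3/4$. Finally, $(3/(4e))^2>1/14$.

\emph{Part (ii).} Choose $J=\lceil1/(at^2)\rceil$, and let $\ell$ be the tangent line to $\phi$ at $q$. Since $aq\ge t\ge11$, this line is decreasing. We claim that $\phi\ge\ell$ on $[J,\infty)$. On $[2/a,\infty)$ this holds because $\phi$ is convex there. For $J\le j\le2/a$, we have
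\[
a^2\ell(j)\le a^2\ell(0)\le2(aq)^3e^{-2aq}\le2t^3e^{-2t}\le e^{-4}t^{-4}\le a^2\phi(j),
\]
where we used $2e^4t^7\le e^{2t}$ for $t\ge11$. This proves the claim. The sum in \eqref{avg} is therefore at least $\ell(\deg Y)\ge\phi(q)$. Since $a(J-1)<t^{-2}$,
\[
\delta\ge(1-r^2)^2q^2r^{2q-2}\ge e^{-2/t^2}(m+1)^2(1-r^2)^2r^{2m}.
\]
This gives the lower bound.

For the upper bound, put $d=m+1$ and $\rho=e^{-b}$. Formula \eqref{exact} can be written as
\begin{equation}\label{sinh}
\eff_{V_Z}(\theta)=(1-e^{-2db})\Big(1-\frac{d^2\sinh^2b}{\sinh^2(db)}\Big).
\end{equation}
Both factors are non-negative and non-decreasing in $b$, so the largest loss on $K$ occurs at $\rho=r$. By \eqref{exact}, its ratio to $d^2(1-r^2)^2r^{2m}$ is
\[
\frac1{1-r^{2d}}+\frac1{4d^2\sinh^2a}\le1+\frac1{e^{2t}-1}+\frac1{4t^2}\le1+\frac1{t^2}.
\]

\emph{Part (iii).} For $R\ge1$ we have $a<1$ and $a\asymp e^{-R}$. By \eqref{sinh}, $\delta_{2m}(K)\le Ce^{-a(m+1)}$ with an absolute constant $C$. This gives the upper bound on $k$. For $\varepsilon\le14^{-2}$, part (i) gives $ka\ge\frac12\log(1/\varepsilon)$. For $14^{-2}<\varepsilon\le1/2$, Theorem \ref{thm_total} gives $k\ge|K|/(4\pi)=\sinh^2(R/2)$. \qed

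\subsection{Proof of Theorem \ref{thm_student}}

Constants in this proof depend only on $\nu$ and $\eta$. Let $\A$, $p$ and $\|\cdot\|$ denote the operator, the density and the $L^2(\mathbb P_\theta)$ norm at $\theta=(0,1)$. Put $\omega(\xi)=(1+|\xi|)^{3-\nu}$. Given $\theta$, we write $x=\mu+\sigma\xi$ and call $F(\xi)=f(x)/\sigma$ the \emph{standardised form} of $f$. Then $F'(\xi)=f'(x)$ and $\A_\theta f(x)=\sigma^2\A F(\xi)$.

\emph{Step 1: comparison of norms.} Hardy's inequality \cite[Theorem 330]{hlp} gives
\[
\int_0^\infty U^2(1+\xi)^{\alpha-1}d\xi\le\frac4{\alpha^2}\int_0^\infty U'^2(1+\xi)^{\alpha+1}d\xi
\]
for locally absolutely continuous $U$, if either $\alpha>0$ and $U(\infty)=0$, or $\alpha<0$ and $U(0)=0$. Apply it on each half-line with $\alpha=\nu$ and $U=(1+\xi^2)pF$, for which $U'=p\,\A F$. This gives $\|\xi F\|\le C\|\A F\|$ for admissible $F$. Since $(1+\xi^2)F'=\A F+(\nu-1)\xi F$, we obtain
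\begin{equation}\label{h1}
\int F'^2\omega\,d\xi\le C\|\A F\|^2.
\end{equation}
Taking $\alpha=2-\nu$ and $U=F$ instead gives
\begin{equation}\label{h2}
\|\A F\|^2\le C\int F'^2\omega\,d\xi\qquad\text{if }\nu>2\text{ and }F(0)=0.
\end{equation}

\emph{Step 2: reduction of the lower bounds.} Let $\nu\le4$, $\dim V=k$ and $\eff_V\ge\eta$ on $\Theta_N$. By \eqref{G}, the covariance of $\A_\theta f$ with the scale score is $-2\sigma\E_\theta[f']$. Fix $\theta\in\Theta_N$. Applying \eqref{proj} to the scale score, and then \eqref{h1}, we find $f\in V$ whose standardised form satisfies
\[
\int F'^2\omega\,d\xi\le1,\qquad\int F'p\,d\xi\ge2c,
\]
for a constant $c>0$.

We have $p\in L^2(d\xi/\omega)$. Since $\int\omega=\infty$, the functional $\chi\mapsto\int\chi$ on $C_c^\infty$ is unbounded in this norm, so its kernel is dense. Choose $\chi\in C_c^\infty$ with $\int\chi=0$ and $\int(p-\chi)^2/\omega\le c^2$. Let its support lie in $[-b,b]$. The functions $g_\theta=\sigma^{-1/2}f'$ and $\chi_\theta(x)=\sigma^{-1/2}\chi((x-\mu)/\sigma)$ then satisfy
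\begin{equation}\label{wit}
\int g_\theta(x)^2\,\omega\Big(\frac{x-\mu}\sigma\Big)dx\le1,\qquad\int g_\theta\chi_\theta\,dx\ge c.
\end{equation}
For a bounded interval $W$, let $\Pi_W$ be the projection in $L^2(dx)$ onto $\{f'1_W:f\in V\}$. If $W$ contains the support of $\chi_\theta$, then
\begin{equation}\label{cs}
c^2\le\|\Pi_W\chi_\theta\|_2^2\int_Wg_\theta^2\,dx.
\end{equation}

Now consider the dyadic points $\theta=(j2^i,2^i)$, $i,j\in\mathbb Z$. Since $\chi$ is smooth with integral zero, two functions $\chi_\theta$ whose levels $i$ differ by $l$ have inner product $O(2^{-3l/2})$. Each of them overlaps $O(2^l)$ functions at that level difference. Their Gram matrix thus has bounded absolute row sums, so they satisfy Bessel's inequality up to a constant. Summing over an orthonormal basis of the range of $\Pi_W$ gives
\begin{equation}\label{bessel}
\sum_{\theta\text{ dyadic}}\|\Pi_W\chi_\theta\|_2^2\le Ck.
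\end{equation}

\emph{Step 3: the lower bound for $\nu<4$.} Take $W=[-N-b,N+b]$ and the points $\theta=(j,1)$ with $|j|\le N$. By \eqref{wit}, $\int_Wg_\theta^2\le CN^{\max(\nu-3,0)}$. Then \eqref{cs} and \eqref{bessel} give $k\ge c'N^{\min(1,4-\nu)}$.

\emph{Step 4: the lower bound for $\nu=4$.} Put $L=\lfloor\frac13\log_2N\rfloor$. We may assume that $N$ is so large that $L\ge1$ and $2^L\ge b$. We use the dyadic points with $0\le i<L$ and $0\le\mu<2^{3L}$.

For each $s$ with $2L\le s<3L$, split $[0,2^{3L})$ into intervals of length $2^s$. Let $W_s(\theta)$ be the one containing $\mu$, enlarged threefold about its centre. It contains the support of $\chi_\theta$, and $|x-\mu|\le2^{s+1}$ on it. Hence
\[
\sum_s2^{i-s}1_{W_s(\theta)}(x)\le\min\Big(2,\frac{4\sigma}{|x-\mu|}\Big)\le C\,\omega\Big(\frac{x-\mu}\sigma\Big).
\]
Put $a_s(\theta)=2^{s-i}\|\Pi_{W_s(\theta)}\chi_\theta\|_2^2$. By \eqref{wit} and \eqref{cs}, $\sum_s1/a_s(\theta)\le C$. The Cauchy--Schwarz inequality then gives $\sum_sa_s(\theta)\ge L^2/C$. Level $i$ has $2^{3L-i}$ points, so
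\[
\sum_\theta2^i\sum_sa_s(\theta)\ge2^{3L}L^3/C.
\]
On the other hand, for each $s$ there are only $2^{3L-s}$ intervals $W_s(\theta)$. By \eqref{bessel}, $\sum_\theta2^ia_s(\theta)\le C2^{3L}k$. Summing over the $L$ values of $s$ and comparing, we obtain $k\ge c'L^2$.

\emph{Step 5: the upper bound for $\nu\le3$.} The functions constructed in this step are used for all $\nu$. Let $s_1,s_2$ be the normalised location and scale scores at $(0,1)$, which are orthogonal. Define $\varepsilon>0$ by $18\varepsilon^2=1-\eta$. By \eqref{proj}, $\eff_V(\theta)\ge\eta$ as soon as $V$ contains functions whose standardised forms satisfy $\|\A F-s_l\|\le3\varepsilon$, for $l=1,2$.

The operator $\A$ maps $1/(1+\xi^2)$ and $\xi/(1+\xi^2)$ to non-zero multiples of $s_1$ and $s_2$. Rescaling and smoothly truncating these functions gives $F_1,F_2\in C_c^\infty$ with $\|\A F_l-s_l\|<\varepsilon$. For a small $h\in(0,1)$, put $\sigma_i=e^{ih}$ and define the \emph{blocks}
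\[
f_{i,j,l}(x)=\sigma_iF_l(x/\sigma_i-jh),\qquad i,j\in\mathbb Z,\quad l=1,2.
\]
Given $\theta$, choose $i$ with $\sigma_i\le\sigma<\sigma_{i+1}$, and let $j$ be $\mu/(h\sigma_i)$ rounded towards zero. The standardised form of $f_{i,j,l}$ is $F=\lambda F_l((\cdot-u)/\lambda)$, with $|u|\le h$ and $e^{-h}<\lambda\le1$. By continuity, we can fix $h$ so that $\|\A F-s_l\|\le\varepsilon$ for all such $u$ and $\lambda$.

For $\theta\in\Theta_N$, only blocks with $1\le\sigma_i\le N$ and $|j|\le M_i=N/(h\sigma_i)$ occur. There are $O(N)$ of them.

\emph{Step 6: the upper bound for $3<\nu\le4$.} At level $i$, we add up the blocks with $|j|\le M_i$ in each residue class of $j$ modulo a large integer $L_i$. This leaves $2L_i$ test functions at that level. Fix $\theta$ and consider the sum that contains its block. In standardised form, the other blocks in this sum have disjoint supports, at distances $\asymp|q|L_i$ from the origin, where $1\le|q|\le2M_i/L_i$. By \eqref{h2}, their sum $F$ satisfies
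\begin{equation}\label{alias}
\|\A F\|^2\le C\sum_{1\le q\le2M_i/L_i}(qL_i)^{3-\nu}.
\end{equation}
This is at most $CM_i^{4-\nu}/L_i$ for $\nu<4$, and at most $C\log(2M_i)/L_i$ for $\nu=4$. It is at most $\varepsilon^2$ if we take $L_i=\lceil C'M_i^{4-\nu}\rceil$ and $L_i=\lceil C'\log(2M_i)\rceil$, respectively, with $C'$ large. Summing over $i$ gives $O(N^{4-\nu})$ and $O((\log N)^2)$ test functions.

\emph{Step 7: the case $\nu>4$.} The sum in \eqref{alias}, extended over all $q\ge1$, is now $O(L_i^{3-\nu})$. We can therefore use one modulus $L$ at every level and sum over all $j$ in a residue class, with error at most $\varepsilon$. It remains to merge the levels. We do so by a lacunary series, as in Assouad's embedding \cite{assouad}.

Fix $\kappa\in(0,1/2]$ with $4\kappa<\nu-4$, and a large integer $H$. For each residue $j_0$ modulo $L$ and each $l$, the function $\Phi(u)=\sum_{j\equiv j_0}F_l'(u-jh)$ is bounded and Lipschitz. For each residue $i_0$ modulo $H$, take a primitive of
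\[
\sum_{i\equiv i_0\ (\mathrm{mod}\ H)}\sigma_i^\kappa\big(\Phi(x/\sigma_i)-\Phi(0)\big).
\]
The series converges locally uniformly and is $O(|x|^\kappa)$, so the primitive is admissible. Let $V$ be spanned by these $2HL$ functions together with $1$ and $x$, which are also admissible.

Given $\theta$ and $l$, take the function whose residues match the indices $i,j$ of $\theta$, and divide it by $\sigma_i^\kappa$. After subtracting an affine function, it equals the sum of the blocks at level $i$ in the class of $j$, plus a remainder. The standardised form $F$ of the remainder satisfies $F(0)=0$ and
\[
|F'(\xi)|\le C\sum_{q\ne0}e^{\kappa qhH}\min\big(1,|\xi|e^{-qhH}\big)\le C(1+|\xi|)^{2\kappa}\sum_{q\ne0}e^{-\kappa|q|hH}.
\]
Here we used $\min(1,u)\le u^{2\kappa}$ for the terms with $q>0$. Since $\int(1+|\xi|)^{4\kappa}\omega\,d\xi<\infty$, inequality \eqref{h2} gives $\|\A F\|\le\varepsilon$ for large $H$, uniformly in $\theta$. The three errors add up to at most $3\varepsilon$, so $\eff_V\ge\eta$ on all of $\Theta$.

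For $\nu\le4$, no finite-dimensional space has this property, because the lower bounds of Steps 3 and 4 tend to infinity with $N$. \qed

\end{document}
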